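# Periodic Revision in the Consistency-Based Model of Belief Change

Claude

*Autonomous unpublished manuscript*

## Abstract

We study what happens when a knowledge base is revised by the same few formulas, in turn, without end. The operator is the skeptical consistency-based revision of Delgrande and Schaub, which agrees with Satoh's revision. All formulas are consistent and are over $n$ atoms.

With two formulas the process always settles, in that each round eventually repeats the previous one. Inference from the limit is EXPTIME-complete. With three formulas the longest period is $2^{\Theta(2^n)}$, and it is EXPSPACE-complete to decide whether the process settles. These lower bounds for three formulas hold even from a tautologous knowledge base, and the long periods are attained by formulas of size polynomial in $n$.

The related operators are simpler, for any number of formulas. Choice revision with a fixed, syntax-independent selection function has period at most $2^n$, and cardinality-based revision has period $2^{O(\sqrt{n2^n})}$. For cardinality-based revision and for greedy choice revision, settling can be decided in polynomial space.

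## 1 Introduction

In the framework of Delgrande and Schaub (2000), a knowledge base $K$ is revised by $\alpha$ by holding fixed a maximal set of atoms. Each such set yields an *extension*. Choice revision adopts one extension, and skeptical revision, written $K\dotplus\alpha$, keeps what the extensions have in common. Those authors reject the Darwiche–Pearl postulates for iteration, and state one law of iteration that their operator does obey:

$$(\alpha\dotplus\beta)\dotplus\alpha=\beta\dotplus\alpha. \tag{1}$$

Informally, (1) concerns an agent who starts with no beliefs and listens alternately to two sources, each of which keeps repeating its report. After the first exchange, nothing new happens. We ask what happens when there is a *third* source:

$$\alpha\dotplus\beta\dotplus\gamma\dotplus\alpha\dotplus\beta\dotplus\gamma\dotplus\cdots$$

Here revision associates to the left. Over a finite alphabet the sequence must eventually cycle. We show that it can first carry out an arbitrary exponential-space computation, and that its cycle can be doubly exponentially long. We also show that the behaviour described by (1) extends to any consistent initial knowledge base, in the weaker sense that two reports always settle eventually.

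| Operator | Reports | Longest period | Deciding whether a run settles |
|---|---|---|---|
| skeptical | two | $1$ | always settles |
| skeptical | three | $2^{\Theta(2^n)}$ | EXPSPACE-complete |
| cardinality-based | any number | $2^{O(\sqrt{n2^n})}$ | in PSPACE |
| greedy choice | any number | at most $2^n$ | in PSPACE |

*Table 1: Periodic revision by consistent formulas over $n$ atoms.*

The table bears on two decisions made in the framework: whether to be skeptical, and whether to maximise by containment or by cardinality. For one revision, these decisions move inference within the polynomial hierarchy. Under repetition they separate PSPACE from EXPSPACE, and this separation needs no complexity-theoretic assumption.

We begin with a lemma that controls which changes a revision can make. We then treat two reports and three reports, and lastly the other operators.

## 2 Background

On consistent knowledge bases, skeptical revision coincides with the operator of Satoh (1988), and its cardinality-based variant with that of Dalal (1988); see Delgrande and Schaub (2000; 2003). Inference after one Satoh revision is $\Pi^P_2$-complete (Eiter and Gottlob 1992).

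The complexity of iterated change is studied, for various operators, by Eiter and Gottlob (1996), Liberatore (1997), and Schwind et al. (2020). In that work the sequence of revisions is written out in the input. For Satoh's operator, such a sequence can be evaluated in polynomial space by recursion on its length. Our problems instead concern the limit of an unending sequence.

Cycles of belief change have also been considered. Closest in spirit are the *belief revision games* of Schwind et al. (2015), in which agents repeatedly merge their beliefs with those of their acquaintances. Baltag and Smets (2009) study fixed points and cycles of iterated upgrades on epistemic models. Our setting is more restricted than either. There is one agent, its state is just a propositional knowledge base, and its inputs are fixed propositional formulas. We know of no earlier determination of the period or the limit complexity of Satoh's operator in this setting.

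A division between two and three is familiar for projections onto convex sets. Under a compactness assumption, alternating projections onto two sets approach a closest pair (Cheney and Goldstein 1959). For three sets, the limit cycles have no variational characterisation (Baillon, Combettes, and Cominetti 2012). We use this only as an analogy.

Several of our tools are standard. These are succinct circuits (Papadimitriou and Yannakakis 1986), computations written as strings of configurations (Meyer and Stockmeyer 1972), and recursion on midpoints (Savitch 1970). Lemma 3 serves the same purpose as the long induced paths in the hypercube constructed by Evdokimov (1969). We prove it directly because we need short defining formulas.

## 3 Formal Preliminaries

Let $\mathcal P$ be an alphabet of $n\geq1$ atoms. An interpretation is a subset of $\mathcal P$, and we identify a formula or knowledge base with its set of models. Two interpretations are *neighbours* if they differ in one atom. We write $x\Delta y$ for symmetric difference, and put

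$$\Delta(K,\alpha)=\{x\Delta y\mid x\in K,\ y\in\alpha\}.$$

The members of this set are *differences*. Those that are minimal under containment form $\Delta^{\min}(K,\alpha)$.

Delgrande and Schaub rename the atoms of $K$, giving $K'$, and take maximal sets $EQ$ of equivalences $p\equiv p'$ consistent with $K'$ and $\alpha$. A set $EQ$ is consistent with these just when some difference is contained in the set of atoms that $EQ$ omits. Hence their definition has the following form (compare their Theorem 6).

**Definition 1 (Revision).** Let $K$ and $\alpha$ be consistent. The *extension* determined by $D\in\Delta^{\min}(K,\alpha)$ is $\{y\in\alpha\mid y\Delta D\in K\}$. A *choice revision* selects one extension. The *skeptical revision* $K\dotplus\alpha$ is the union of these sets of models.

**Definition 2 (Run).** Let $K$ and the *reports* $\alpha_0,\dots,\alpha_{k-1}$ be consistent. Subscripts of reports are read modulo $k$. The *run* from $K$ is given by

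$$K_0=K\dotplus\alpha_0,\qquad K_{t+1}=K_t\dotplus\alpha_{t+1}.$$

A *round* consists of $k$ steps. The *period* is the least $p\geq 1$ such that $K_{t+kp}=K_t$ for all large $t$. The run *settles* if its period is $1$.

Runs of other operators are defined in the same way, but runs are skeptical unless we say otherwise. The *settling problem* asks, given formulas for $K$ and the reports, whether the run settles. *Limit inference* asks, given also $\beta$, whether $K_{kr}\models\beta$ for all large $r$. Hardness is under polynomial-time reductions.

For example, let $K=\{\emptyset\}$, and let $\alpha_0$ and $\alpha_1$ say that the number of true atoms is even and odd, respectively. Then $K_t$ consists of the interpretations whose size is at most $t$ and has the parity of $t$. This run settles, though not at once.

**Gray code:** Let $N=2^m$, with $m\geq 2$. The reflected Gray code lists the subsets of $\{p_1,\dots,p_m\}$ as a cycle $x_0=\emptyset,x_1,\dots,x_{N-1}=\{p_m\}$. For $x\neq\emptyset$, let $\lambda(x)$ be the least index of an atom in $x$. The successor $\sigma(x)$ on the cycle is obtained as follows.

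- If $|x|$ is even, flip $p_1$.
- If $|x|$ is odd and $x\ne\{p_m\}$, flip $p_{\lambda(x)+1}$.
- Finally, $\sigma(\{p_m\})=\emptyset$.

The $l$-th least significant bit of $j$ is the parity of $|x_j\cap\{p_l,\dots,p_m\}|$. So the bits of $j$, and the atoms of $\sigma(x_j)$, are given by polynomial-size formulas in the atoms of $x_j$.

**Wires and signals:** We divide an alphabet into *wire* atoms $W$ and *control* atoms $C$. The intention is that one wire atom may always be flipped, whereas changes to control atoms compete with each other.

For disjoint sets $S,Z$ of interpretations over $W\cup C$, let $S\rhd Z$ consist of those $y\in Z$ for which there is an $x\in S$ such that either

1. $x\Delta y$ consists of one atom of $W$, or
2. $x\Delta y$ is minimal among the members of $\Delta(S,Z)$ that are contained in $C$.

Four further atoms suffice to make revision behave in this way.

**Lemma 1 (Ballast).** *Let $k\in\{2,3\}$ and $|W|\ge2$. Let $Z_0,\dots,Z_{k-1}$ be pairwise disjoint sets of interpretations over $W\cup C$. There are pairwise disjoint, nonempty sets $B_0,\dots,B_{k-1}$ over $W\cup C\cup\{b_1,\dots,b_4\}$, defined by formulas of size polynomial in $|W|+|C|$, such that for all $i$ (modulo $k$) and all $S\subseteq Z_i$,*

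$$(S\cup B_i)\dotplus(Z_{i+1}\cup B_{i+1})=(S\rhd Z_{i+1})\cup B_{i+1}.$$

*Every member of $B_i$ contains at least two of $b_1,\dots,b_4$.*

*Proof.* Let $y_0,\dots,y_6$ be the sets

$$\{b_1,b_4\},\ \{b_1,b_2,b_4\},\ \{b_2,b_4\},\ \{b_2,b_3,b_4\},\ \{b_3,b_4\},\ \{b_1,b_3,b_4\},\ \{b_1,b_3\}.$$

Consecutive sets are neighbours, as are $y_5$ and $y_0$. Each $b_l$ is flipped in some step from $y_j$ to $y_{j+1}$. Define

$$B_i=\{u\cup y_j\mid u\subseteq W,\ 0\le j\le 6,\ j+\min(|u|,2)\equiv i \pmod k\}.$$

Every member of $B_{i+1}$ has a neighbour in $B_i$. To find it, replace $y_j$ by $y_{j-1}$, or $y_0$ by $y_5$; the latter works because $k$ divides $6$.

Each $\{b_l\}$ lies in $\Delta(B_i,B_{i+1})$: take a step from $y_j$ to $y_{j+1}$ that flips $b_l$, and choose $u$ with $u\cup y_j\in B_i$. For $w\in W$, the pair $y_i$ and $\{w\}\cup y_i$ shows that $\{w\}$ lies there too.

In the revision at hand, the empty set is not a difference. So the minimal differences are these singletons, together with the minimal differences contained in $C$. A pair with exactly one member in $B_i\cup B_{i+1}$ differs in at least two $b$-atoms, and so its difference is not minimal. A pair with both members there has a nonempty difference disjoint from $C$. Hence all of $B_{i+1}$ is obtained, and the rest of the result is $S\rhd Z_{i+1}$. ∎

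## 4 Two Reports

With two reports, a change made in one step is available in reverse in the next. This forces the run to settle. It also means that once a difference is excluded by a smaller one, it stays excluded. We use this as a memory that can be written once.

**Theorem 1.** *Every run with two reports over $n$ atoms satisfies $K_{t+2}=K_t$ for all $t\geq 2\cdot4^n$.*

*Proof.* Let $U_t$ be the family of subsets of $\mathcal P$ that contain a member of $\Delta(K_t,\alpha_{t+1})$. Suppose that $x\in K_t$ and $y\in\alpha_{t+1}$ realise a minimal member of $U_t$. Then $y\in K_{t+1}$ and $x\in\alpha_t=\alpha_{t+2}$, so $x\Delta y\in U_{t+1}$. Thus $U_t\subseteq U_{t+1}$.

If $U_t=U_{t+1}=U_{t+2}$, the same pair gives $x\in K_{t+2}$ and then $y\in K_{t+3}$. So in this case $K_{t+1}\subseteq K_{t+3}$.

The nonempty family $U_t$ grows at most $2^n-1$ times. Put $L=2^{n+1}$. Then $U_t$ is constant on one of the intervals $[jL,(j+1)L]$ with $0\le j<2^n$, say on $[s,s+L]$. We obtain a chain

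$$K_{s+1}\subseteq K_{s+3}\subseteq\dots\subseteq K_{s+L+1}$$

of $2^n+1$ nonempty sets. Two consecutive members are equal. Hence $K_t=K_{t+2}$ for some $t<2\cdot 4^n$, and therefore for every later $t$. ∎

**Theorem 2.** *Limit inference for two reports is EXPTIME-complete.*

*Proof.* For membership, compute $2\cdot4^n$ steps using truth tables.

For hardness we use succinct circuit evaluation in the following form. The gates are the $m$-bit numbers. A formula in $2m$ variables defines the relation $h\to g$ ("$h$ is an input of $g$"), which holds only if $h<g$. A gate is true iff none of its inputs is true. The question is whether a given gate $g^*$ is true.

This problem is EXPTIME-hard by the usual tableau construction. Use a fixed NOR circuit for each cell of the tableau, and number the gates by time, tape position, and place within the cell. The wiring is then described by increments and comparisons, which have polynomial-size formulas. By adding isolated gates we may take $m$ to be odd and at least $3$.

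*The reports.* Let $W$ consist of two copies of $\{p_1,\dots,p_m\}$ and an atom $u$. Writing interpretations of the two copies as pairs, define $v_0,\dots,v_{2N-2}$ by

$$v_{2j}=(x_j,x_j),\qquad v_{2j+1}=(x_{j+1},x_j).$$

Consecutive members are neighbours. No other two are neighbours, since no other two share a component.

Let $C$ consist of $z$, $z'$ and atoms $c_{l,0},c_{l,1}$ for $1\le l\le m$. For a gate $g$ with bits $g_1,\dots,g_m$, put

$$X_g=\{c_{l,g_l}\mid 1\le l\le m\},\qquad Y_g=X_g\cup\{z,z'\}.$$

All these sets have odd size. The only proper containments among them are $X_g\subset Y_g$.

Let $Z$ consist of the $v_j$ and, for each gate $h$, the interpretations

$$e_h=v_{2h}\cup Y_h,\qquad e'_h=e_h\cup\{u\},\qquad e_{h,g}=e'_h\,\Delta\, X_g\quad\text{for }h\to g.$$

Let $Z_0$ and $Z_1$ be the members of $Z$ of even and odd size. The bits of $h$ can be read from the wire atoms, and those of $g$ can then be read from the control atoms. So $Z_0$ and $Z_1$ have polynomial-size formulas.

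Using Lemma 1, take $\alpha_i=Z_i\cup B_i$ and $K=\{v_0\}\cup B_0$. Then $K_t=S_t\cup B_t$, where $S_0=\{v_0\}$ and $S_{t+1}=S_t\rhd Z_{t+1}$.

*The possible moves.* Join a member of $Z_0$ to a member of $Z_1$ if their difference is one wire atom or a subset of $C$. We claim that the resulting graph is a tree. It consists of the path $v_0,\dots,v_{2N-2}$ and, for each $h$, the following branch:

- an edge from $v_{2h}$ to $e_h$, with difference $Y_h$;
- an edge from $e_h$ to $e'_h$, with difference $\{u\}$;
- for each $g$ with $h\to g$, an edge from $e'_h$ to $e_{h,g}$, with difference $X_g$.

A wire edge requires equal control parts. Points off the path contain $z$, and points on it do not. Points in different branches differ in at least two wire atoms. Within a branch, only $e_h$ and $e'_h$ have equal control parts. So there are no further wire edges.

A control edge requires equal wire parts. The only unlisted pairs with equal wire parts are the pairs $e_{h,g},e_{h,g'}$, whose sizes have the same parity. This proves the claim.

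*The run.* Root the tree at $v_0$, and let $T$ be obtained by deleting the branches of the false gates. We show by induction that $S_t$ is the set of vertices of $T$ whose depth is at most $t$ and has the parity of $t$. This holds for $t=0$. Assume it for $t$.

An edge incident with $S_t$ is followed unless its difference is some $Y_g$ and an edge with difference $X_g$ is also incident with $S_t$. If $g$ is true, then all its inputs are false, and so no edge with difference $X_g$ meets $T$. Hence every edge of $T$ incident with $S_t$ is followed.

An edge leaving $T$ starts at $v_{2g}$ for a false gate $g$. Let $h$ be a true input of $g$. If $v_{2g}\in S_t$, then $t$ is even and $t\geq 2g\geq 2h+2$. Since $e'_h$ has depth $2h+2$, it lies in $S_t$. It supplies the difference $X_g$, so the edge leaving $T$ is not followed.

Thus $S_{t+1}$ is the set of vertices adjacent in $T$ to $S_t$, which completes the induction.

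Consequently $e'_{g^*}\in K_{2r}$ for all large $r$ if $g^*$ is true, and for no $r$ otherwise. Let $\beta$ exclude just this interpretation. Then $\beta$ is inferred in the limit iff $g^*$ is false. Since EXPTIME is closed under complement, the result follows. ∎

## 5 Three Reports

A third report gives changes a direction. A model can move on without being able to move back, so memory can be erased and used again.

**Theorem 3.** *There is an $\varepsilon>0$ such that, for all large $n$, there are three reports over $n$ atoms, of size polynomial in $n$, whose run from $\top$ has period at least $2^{\varepsilon2^n}$. No run over $n$ atoms has period greater than $2^{2^n}$.*

**Theorem 4.** *For three reports, the settling problem and limit inference are EXPSPACE-complete. Both remain so when $K=\top$.*

We first show that three reports can simulate a system of moving tokens. We then build a shift register from tokens, and use it to prove both theorems.

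### 5.1 Token Systems

**Definition 3 (Token system).** An *address* is a subset of $\{p_1,\dots,p_m\}$. A *token system* is a finite directed graph on a set $Q$ of *states*, with no loops and no cycles of length two. Each state $s$ has a set $A_s$ of addresses and a *control value* $\ell(s)\subseteq C$.

An arc $s\to s'$ with $\ell(s)\neq\ell(s')$ is a *signal arc*, with *label* $\ell(s)\Delta\ell(s')$. Any other arc is a *shift arc*, and is required to satisfy $A_s\cap A_{s'}=\emptyset$.

A *token* is a pair $(x,s)$ with $x\in A_s$. It *offers* each signal arc $s\to s'$ for which $x\in A_{s'}$. A *configuration* is a set of tokens. Its successor consists of the following, for each of its tokens $(x,s)$:

1. all $(y,s')$ such that $s\to s'$ is a shift arc and $y\in A_{s'}$ is a neighbour of $x$;
2. all $(x,s')$ such that $(x,s)$ offers $s\to s'$, and the label of this arc is minimal among the labels offered in the whole configuration.

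**Lemma 2.** *For a token system with at least one token, there are three pairwise inconsistent reports over $m+|Q|+|C|+4$ atoms whose run from $\top$ satisfies*

$$K_{3r}=B_0\cup\{x\cup\{s\}\cup\ell(s)\mid (x,s)\in F_r\}.$$

*Here $F_r$ is the configuration reached in $r$ steps from the set of all tokens. The reports can be computed in polynomial time from the system, with the sets $A_s$ given by formulas.*

*Proof.* Regard the states as atoms, and let $W=\{p_1,\dots,p_m\}\cup Q$. Put

$$\begin{aligned}
Z_0&=\{x\cup\{s\}\cup\ell(s)\mid x\in A_s\},\\
Z_1&=\{x\cup\{s,s'\}\cup\ell(s)\mid s\to s',\ x\in A_s\},\\
Z_2&=\{x\cup\{s,s'\}\cup\ell(s')\mid s\to s',\ x\in A_{s'}\}.
\end{aligned}$$

The set $\{s,s'\}$ determines the arc. Moreover:

$(*)$ The two ends of an arc never have both a common address and equal control values.

Hence the $Z_i$ are pairwise disjoint. Take $\alpha_i=Z_i\cup B_i$, so that $K_0=\alpha_0$. By Lemma 1 it suffices to follow $\rhd$ through one round.

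From $Z_0$ to $Z_1$, a move must add one state atom. From the token $(x,s)$ we can add any $s'$ with $s\to s'$. By $(*)$ we cannot add an $s'$ with $s'\to s$.

From $Z_1$ to $Z_2$, the two state atoms cannot change, since that would take at least two wire flips. On a shift arc, one address atom is flipped, leading into $A_{s'}$. On a signal arc, the address is kept and must lie in $A_{s'}$. The difference is then the label, and the move is made iff this label is minimal among those offered.

From $Z_2$ to $Z_0$, a move must delete one state atom. On the arc $s\to s'$ we can delete $s$, and by $(*)$ we cannot delete $s'$.

Together these three steps give the successor configuration. ∎

### 5.2 A Shift Register

For the bound in Theorem 3, we must move tokens through all $2^m$ addresses using a number of states independent of $m$. So a state cannot name the atom to be flipped next. It can, however, name a colour that identifies the next address.

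**Lemma 3.** *There is a colouring $\chi$ of the addresses with at most $25$ colours such that neighbours have different colours, and $\sigma(x)$ is the only neighbour of $x$ with colour $\chi(\sigma(x))$. The colour classes have formulas of size polynomial in $m$.*

*Proof.* Give $\emptyset$ a colour of its own. For $x\ne\emptyset$, let $\chi(x)$ record four things:

- $|x|$ modulo $3$;
- whether $p_1\in x$;
- the parity of $\lambda(x)$;
- whether $p_{\lambda(x)+1}\in x$, taken to be false if $\lambda(x)=m$.

These have polynomial-size formulas, and neighbours receive different colours.

Suppose that $y=x\Delta\{p_j\}$ is distinct from $\sigma(x)$ but has the same colour. Then neither is empty, so $x\neq\{p_m\}$. By the first component, either both are obtained from $x$ by adding an atom, or both by deleting one.

If $|x|$ is even, then $y$ and $\sigma(x)$ disagree on $p_1$, a contradiction. So $|x|$ is odd. Let $l=\lambda(x)$. Then $\sigma$ flips $p_{l+1}$, we have $\lambda(\sigma(x))=l$, and $j\neq l+1$. There are four cases.

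- If $j>l+1$, then $\lambda(y)=l$, and $y$ and $\sigma(x)$ disagree on $p_{l+1}$.
- If $j=l$, then both moves are deletions. So $p_{l+1}\in x$ and $\lambda(y)=l+1$.
- If $j=l-1$, then $\lambda(y)=l-1$.
- If $j<l-1$, then both moves are additions. So $p_{l+1}\in\sigma(x)$, whereas $\lambda(y)=j$ and $p_{j+1}\notin y$.

In each case the colours differ in the third or fourth component, a contradiction. ∎

Fix a finite set $\Sigma$ of at least two symbols, a function $f:\Sigma^3\to\Sigma$, and a set $H\subseteq\Sigma$ of *halting* symbols. A word $a_0\dots a_{N-1}$ extends to an infinite sequence by

$$a_{t+N}=f(a_t,a_{t+1},a_{t+2}). \tag{2}$$

We store the $j$-th symbol at address $o_j=x_{N-1-j}$. Thus $\sigma(o_j)=o_{j-1}$ for $j\geq1$, and $\sigma(o_0)=o_{N-1}$. The initial word is presented by formulas for the sets $I_a=\{o_j\mid j<N,\ a_j=a\}$.

**Lemma 4.** *For fixed $\Sigma$, $f$ and $H$, one can compute three reports in time polynomial in $m$ and the formulas for the $I_a$, with the following properties. They use $m+O(1)$ atoms. If the sequence (2) contains a halting symbol, then their run from $\top$ has $K_t=B_t$ for all large $t$. Otherwise the period of this run is three times the eventual period of (2), and $K_{3r}\neq B_0$ for every $r$.*

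*Proof.* We define a token system and apply Lemma 2. The control atoms are $z$, $c$, and $c_{i,a}$ for $i\in\{1,2\}$ and $a\in\Sigma$. The states are given in Table 2, where $a,a',a''$ range over $\Sigma$ and $\kappa$ ranges over the colours.

| State | Addresses | Control value |
|---|---|---|
| $\mathit{init}(a)$ | $I_a$ | $\emptyset$ |
| $\mathit{init}'(a)$ | $I_a$ | $\{z\}$ |
| $\mathit{ready}(a,\kappa)$ | all $x$ with $\chi(x)=\kappa$ | $\emptyset$ |
| $\mathit{keep}(a)$ | all except $o_0,o_1,o_2$ | $\{z,c\}$ |
| $\mathit{show}_i(a)$, for $i=1,2$ | $o_i$ | $\{z,c_{i,a}\}$ |
| $\mathit{guess}(a,a',a'')$ | $o_0$ | $\{z\}\cup\{c_{1,d}: d\ne a'\}\cup\{c_{2,d}: d\neq a''\}$ |
| $\mathit{move}(a,\kappa)$ | all $x$ with $\chi(\sigma(x))=\kappa$ | $\emptyset$ |
| $\mathit{stop}$ | all | $\{z\}$ |

*Table 2: States of the shift register.*

The arcs are as follows, for all values of the parameters.

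- $\mathit{init}(a)\to\mathit{init}'(a)\to\mathit{ready}(a,\kappa)$.
- For $a\in H$, an arc from $\mathit{ready}(a,\kappa)$ to $\mathit{stop}$.
- For $a\notin H$, arcs from $\mathit{ready}(a,\kappa)$ to $\mathit{keep}(a)$, $\mathit{show}_i(a)$ and $\mathit{guess}(a,a',a'')$.
- Arcs from $\mathit{keep}(a)$ and $\mathit{show}_i(a)$ to $\mathit{move}(a,\kappa)$.
- $\mathit{guess}(a,a',a'')\to\mathit{move}(f(a,a',a''),\kappa)$.
- $\mathit{move}(a,\kappa)\to\mathit{ready}(a,\kappa)$.

Only the last kind are shift arcs. Their ends have disjoint address sets because neighbours have different colours. The arcs in the first two items have label $\{z\}$, and every other label properly contains $\{z\}$. There are no loops or cycles of length two. The numbers of states and control atoms do not depend on $m$.

Define the configuration

$$R_t=\{(o_j,\mathit{ready}(a_{t+j},\chi(o_j)))\mid 0\le j<N\}.$$

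*Initialisation.* At first all tokens are present. The $\mathit{init}$ tokens offer $\{z\}$, so no signal arc with a larger label is followed. After one step there remain all the $\mathit{init}'$ tokens, and otherwise only $\mathit{ready}$ and $\mathit{stop}$ tokens.

The $\mathit{init}'$ tokens again offer $\{z\}$. So after two steps the configuration is $R_0$, possibly with some $\mathit{stop}$ tokens. These offer nothing and vanish in the next step.

*Halting.* Suppose that $R_t$ contains a halting symbol. Then $\{z\}$ is offered, and only $\mathit{stop}$ tokens result. One step later the configuration is empty, and it stays empty.

*Shifting.* Suppose that $R_t$ contains no halting symbol. The labels offered are

$$\{z,c\},\qquad\{z,c_{1,a_{t+1}}\},\qquad\{z,c_{2,a_{t+2}}\},$$

and the control values of $\mathit{guess}(a_t,a',a'')$ for all $a',a''$. The latter all have size $2|\Sigma|-1\geq3$. Such a label contains one of the three displayed labels iff $(a',a'')\neq(a_{t+1},a_{t+2})$. Hence the three displayed labels are minimal, and of the guesses exactly the correct one survives.

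In the next step the same four pairwise incomparable labels are offered. The token at each address $x$ enters the $\mathit{move}$ state with colour $\chi(\sigma(x))$. It keeps its symbol, except that the symbol at $o_0$ becomes $a_{t+N}$.

In the third step, by Lemma 3, each token moves from $x$ to $\sigma(x)$ and to no other address. The result is $R_{t+1}$.

If no halting symbol ever occurs, the configuration is therefore never empty. After initialisation it consists of $\mathit{ready}$ tokens exactly at every third step, so its period is a multiple of three. Finally, $R_{t+q}=R_t$ for all large $t$ iff $a_{t+q}=a_t$ for all large $t$. ∎

### 5.3 Periods and Complexity

Consider a deterministic one-tape Turing machine that stays within $N-2$ cells. Write each machine configuration with the state attached to the scanned symbol, and prefix it with $\#$. Concatenate the successive configurations, repeating the last one forever if the machine stops.

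Each row of this sequence has length $N-1$. For $i\geq1$, the symbol at position $i+N-1$ is a fixed function $f$ of those at positions $i-1$, $i$ and $i+1$, where $f(a,\#,a'')=\#$. This is recurrence (2), with $\Sigma$ and $f$ depending only on the machine. The initial word is the first configuration enclosed between two copies of $\#$.

*Proof of Theorem 3.* Take a machine that forever increments a binary counter, modulo $2^{N-4}$, between two end markers. Start the counter at zero and let $H=\emptyset$. The sets $I_a$ have formulas of size polynomial in $m$.

At least $2^{N-4}$ different rows occur infinitely often. A sequence with eventual period $q$ has at most $q$ factors of a given length that occur infinitely often. Hence $q\geq2^{N-4}$. Lemma 4 gives a run over $n=m+O(1)$ atoms with period at least $2^{2^m-4}$. The additive constant is fixed, so this proves the lower bound for all large $n$.

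For the upper bound, $K_{kr}$ determines the rest of the run, and it has at most $2^{2^n}$ possible values. ∎

*Proof of Theorem 4.* A revision can be computed on truth tables in exponential space, and the same space holds a counter up to $2^{2^n}$. After that many rounds the run is on its cycle. One more round decides whether it settles, and one traversal of the cycle decides limit inference.

For hardness, fix a deterministic machine that uses exponential space. Given an input, choose $m$ polynomial in its length so that $N-2$ cells suffice. Let $H$ consist of the symbols carrying the accepting state. All but polynomially many symbols of the initial word are blank, so the $I_a$ have polynomial-size formulas.

Apply Lemma 4. If the machine accepts, the run from $\top$ settles and eventually entails $\beta=b_1\vee\dots\vee b_4$. Otherwise its period is at least three, and every $K_{3r}$ contains the code of a token, which falsifies $\beta$. ∎

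**Truthful reports:** The reports just constructed contradict each other, but this is not essential. Let $\omega$ be an interpretation consisting of four state atoms. Add $\omega$ to all three reports, and start from $K=Z_0\cup B_0$ in place of $\top$.

Now $\omega$ differs from each member of a $Z_i$ in at least two state atoms, and from each member of a $B_i$ in at least two $b$-atoms. So no difference with $\omega$ is ever minimal, and the run is unchanged. Thus, for an agent whose initial beliefs are mistaken, the lower bounds hold even when all three reports are true and together determine the world $\omega$.

## 6 Choice and Cardinality

The shift register depends on one change being able to suppress a second while leaving a third alone. This is possible because containment is a partial order on differences. We now show that no comparable construction exists if one extension is selected, or if differences are ranked on a single scale.

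**Choice revision:** We assume that the selection function is fixed, and depends only on the models of the knowledge base and of the report.

**Theorem 5.** *A run of such a choice revision over $n$ atoms, with any number of reports, has period at most $2^n$.*

*Proof.* By Definition 1, $K_{t+1}$ is a subset of a translate $\{x\Delta D\mid x\in K_t\}$. So $|K_t|$ never increases, and it is constant from some step $s$ on. Every later $K_t$ is then a translate of $K_s$, and there are at most $2^n$ translates. ∎

**Ranked revision:** Let $\rho$ assign a natural number to each set of atoms, computably in polynomial time. The *ranked revision* of $K$ by $\alpha$ consists of those $y\in\alpha$ such that, for some $x\in K$, the difference $x\Delta y$ has least rank in $\Delta(K,\alpha)$.

Taking $\rho(D)=|D|$ gives cardinality-based revision. Taking $\rho(D)=\sum_{p_i\in D}2^i$ gives *greedy choice revision*. This considers the equivalences $p_i\equiv p_i'$ for $i=n,\dots,1$ and adds each one that can consistently be added.

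We use a standard fact about Boolean matrices. If $M$ has order at most $V$, then $M^{j+d}=M^j$ for all $j\geq V^2$, where $d$ is the least common multiple of the periods of the strongly connected components that contain a cycle (see Schwarz 1970). These periods sum to at most $V$, so $d\le 2^{O(\sqrt{V\log V})}$ (Landau 1903).

**Theorem 6.** *A run of a ranked revision over $n$ atoms, with any number of reports, has period $2^{O(\sqrt{n2^n})}$. The settling problem for a ranked revision is in PSPACE.*

*Proof.* Let $V=2^n$. A *path* is a sequence $y_0,y_1,\dots$ with $y_t\in\alpha_t$. Its *word* is $\rho(y_0\Delta y_1),\rho(y_1\Delta y_2),\dots$. Words of equal length are compared lexicographically.

Every finite path can be extended. So, by induction, $K_t$ is the set of endpoints of those paths of length $t$ from $K_0$ whose word is least. These least words are the prefixes of one infinite word $w$. By König's lemma, some infinite path $y_0,y_1,\dots$ from $K_0$ has word $w$.

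*The period.* The part of $w$ after $r$ rounds is the least word of any infinite path from $y_{kr}$. Otherwise we could replace the tail of the path and improve $w$.

Among $y_0,y_k,\dots,y_{kV}$ two coincide, say at rounds $s$ and $s+q\le V$ with $q\geq1$. The corresponding tails of $w$ are equal. So from round $s$ on, $w$ repeats a block of $kq$ letters.

For $x,y\in\alpha_0$, let $M(x,y)=1$ iff some path from $x$ to $y$ has this block as its word. Then $K_{k(s+jq)}$ is the image of $K_{ks}$ under $M^j$. Hence the period of the run is at most $qd=2^{O(\sqrt{n2^n})}$. Also, the run is on its cycle by round $r_0=V+V^3$.

*The algorithm.* The run settles iff $K_{kr_0}=K_{k(r_0+1)}$. It therefore suffices to decide $y\in K_t$ in polynomial space, with $t$ written in binary.

For $i<j$, $x\in\alpha_i$ and $y\in\alpha_j$, let $w(i,x,j,y)$ be the least word of a path segment from $x$ at step $i$ to $y$ at step $j$. If $j=i+1$, this is the single letter $\rho(x\Delta y)$. Otherwise let $h=\lfloor(i+j)/2\rfloor$. The word is then the least of the concatenations

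$$w(i,x,h,v)\;w(h,v,j,y),\qquad v\in\alpha_h.$$

We do not store these words. To compute a requested letter, run through the candidates $v$, keeping the best so far, and compare candidates letter by letter using recursive calls. The recursion has depth $O(\log t)$, and each level stores polynomially many bits.

Membership in $K_0$ is decidable in polynomial space by enumeration. For $t>0$, we have $y\in K_t$ iff, for some $x\in K_0$, the word $w(0,x,t,y)$ is least among all $w(0,x',t,y')$ with $x'\in K_0$ and $y'\in\alpha_t$. This too is checked letter by letter. ∎

## 7 Conclusion

We have determined how far the stability expressed by (1) extends. With two reports it survives an arbitrary consistent initial knowledge base, although inference from the limit becomes EXPTIME-complete. With three reports, skeptical revision can use a constant fraction of all interpretations as rewritable memory. This yields periods of length $2^{\Theta(2^n)}$ and an EXPSPACE-complete settling problem.

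Delgrande and Schaub recommend choice revision partly on grounds of efficiency. The present results give that recommendation unconditional support in the periodic setting. Under greedy choice, periods are at most singly exponential and settling can be decided in polynomial space. Neither is true of skeptical revision.
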